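# The Maximum Bias of Minimum Divergence ICA in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent component analysis by minimum $\gamma$-divergence ($\gamma$-ICA) was singled out from the minimum $U$-divergence family for its robustness. We ask how many of the $p$ sources it can lose when a fixed fraction $\epsilon<1/2$ of the data is arbitrary, and whether another member of the family loses fewer. Both questions are answered with sharp constants as $p\to\infty$. We consider global optimizers at the population level, exact whitening, and i.i.d. symmetric log-concave sources. The sources are either Gaussian scale mixtures fitted by a working density of hyperbolic secant or Laplace type, or have negative excess kurtosis and are fitted by $\exp(-s^4)$.

In this setting we find the limiting maximum bias of $\gamma$-ICA, uniformly in $\gamma$. Every fixed $\gamma$ can lose almost all sources, and the best tuning still loses a positive proportion. Above an explicit contamination level, one distribution makes every $\gamma$ lose almost all sources. This level is always below 15.7%, and is about 2.8% for the correctly specified hyperbolic secant model. In contrast, the least maximum bias over all $U$-divergences has order $\sqrt p$ for every $\epsilon<1/2$. A saturated $\gamma$-divergence attains it, and so does the median likelihood.

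## 1 Introduction

Independent component analysis (ICA) models a signal in $\mathbb R^p$ as $X=AS+\mu$. Here $A$ is nonsingular, and $S$ has independent non-Gaussian entries with mean zero and variance one. Whitening turns the model into
$$Z=\tilde AS,\qquad \tilde A\in\mathcal{SO}_p,$$
where $\mathcal{SO}_p$ is the special orthogonal group. One then seeks $W=(w_1,\dots,w_p)\in\mathcal{SO}_p$ such that $W^\top Z$ equals $S$ up to order and signs.

Likelihood methods choose a working density $f$ and fit $f_Z(z;W)=\prod_jf(w_j^\top z)$. Chen et al. (2012) extended this approach to all $U$-divergences (Murata et al., 2004). From that family they selected the $\gamma$-divergence, on account of the super robustness found by Fujisawa and Eguchi (2008). Their method, $\gamma$-ICA, maximizes the average of $f_Z^\gamma$.

The existing theory does not say how much arbitrary contamination this method tolerates. Super robustness concerns outliers in the tail of the fitted densities. The analysis of $\beta$-ICA by Mihoko and Eguchi (2002) uses influence functions. Roy et al. (2023) prove dimension-free breakdown bounds for density power divergences, but breakdown there means escape to the boundary of the parameter space, which cannot happen on $\mathcal{SO}_p$. The recent robust ICA method of Leyder et al. (2025) is proved consistent, and its resistance to outliers is assessed by simulation. We know of no earlier computation of a maximum bias curve for these ICA estimators.

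We therefore ask: *how many sources can outliers take from $\gamma$-ICA, and is $\gamma$ the right choice within the $U$-family?* We work with exactly whitened data, a fixed contamination level $\epsilon$, and the two classes of i.i.d. log-concave models in Section 2.2. As $p\to\infty$, optimally tuned $\gamma$-ICA loses an explicit positive proportion of the sources. The best $U$-divergence loses only
$$\{1+o(1)\}\,\frac{2\sigma}{J}\,\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big)\sqrt p,$$
where $\sigma$ and $J$ are one-dimensional constants of the model. The main step constructs outliers that fit a false matrix very well but, with high probability, fit no matrix that loses appreciably fewer sources.

Several ideas have precedents. Minimax bias is due to Huber (1964), and the quantile above is his bias of the median. Martin, Yohai and Zamar (1989) found that a jump loss minimizes the bias in a class of regression estimators. Rocke (1996) observed that the weight function of a scatter estimator must be reshaped as the dimension grows. The median likelihood goes back to Rousseeuw (1984) and Hadi and Luceño (1997). The concavity argument in Proposition 1 is the one used for Gaussian mixtures by Eskenazis, Nayar and Tkocz (2018).

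As for notation, $\|\cdot\|_q$ is the $\ell_q$ norm, $\|\cdot\|_F$ is the Frobenius norm, $e_j$ is a coordinate vector, and $1_p$ is the vector of ones. The variable $G$ is standard normal, with distribution function $\Phi$. The letters $c,C$ denote positive constants independent of $p$.

Section 2 defines the maximum bias. Section 3 computes it for $\gamma$-ICA, and Section 4 minimizes it over the $U$-family. Section 5 evaluates the constants, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Maximum bias of minimum $U$-divergence ICA

Our estimators are rotation equivariant, so we take $\tilde A=I_p$. Let $P$ be the law of $S$. Fix $0<\epsilon<1/2$, put $\bar\epsilon=\epsilon/(1-\epsilon)$, and let $\mathcal Q_\epsilon$ consist of all laws $Q=(1-\epsilon)P+\epsilon H$, with $H$ an arbitrary distribution.

### 2.1 Likelihood criteria

Write $f=f(0)e^{-\rho}$ and
$$T_W(z)=\sum_{j=1}^p\rho(w_j^\top z),\qquad f_Z(z;W)=f(0)^pe^{-T_W(z)}.$$
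Let $U$ be strictly convex and $\xi=\dot U^{-1}$. The $U$-cross entropy is $-E_Q\xi(f_Z)+\int U(\xi(f_Z))$, and its second term is constant on $\mathcal{SO}_p$. Thus $U$-ICA maximizes $E_Q\xi(f_Z)$. The choice $\xi(x)=(x^\gamma-1)/\gamma$ gives $\gamma$-ICA, which maximizes
$$\mathcal L_\gamma(W)=E_Qe^{-\gamma T_W}.$$

More generally, a *likelihood criterion* is a map $\mathcal C$ from laws on $[0,\infty)$ to $[-\infty,\infty]$ that is nondecreasing in the stochastic order. Its estimates are the minimizers over $W$ of $\mathcal C$ applied to the law of $T_W$ under $Q$. Every $U$-ICA has this form, as does every trimmed or quantile likelihood. We allow $\mathcal C$ to depend on $p$, $\epsilon$ and the source law.

### 2.2 Source and working models

Throughout, the sources are i.i.d. with unit variance and a symmetric log-concave density $g$. Neither $g$ nor $\rho$ depends on $p$, and one of the following conditions holds.

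**(A)** $S_j=\sqrt{\tau_j}\,G_j$, where $\tau_j>0$ is nonconstant and independent of the standard normal $G_j$. The function $\rho$ is even, convex and Lipschitz. The function $\psi(x)=\rho(\sqrt x)$ is $C^2$ on $(0,\infty)$, and $\sup_{0<x\le x_0}\psi''(x)<0$ for every $x_0>0$.

**(B)** $ES_j^4<3$ and $\rho(s)=s^4$.

Condition (A) allows Laplace, logistic and hyperbolic secant densities, in any combination of source and working model. In (B), multiplying $\rho$ by a constant only reparametrizes the criteria. Hence both working densities of Chen et al. (2012) are covered. We do not assume $f=g$.

The results depend on the model through
$$\Delta=E\rho(S_1),\qquad \sigma^2={\rm var}\,\rho(S_1),\qquad J=E\rho(G)-\Delta,\qquad \kappa=J/\Delta .$$
All four constants are positive.

### 2.3 Counting the lost sources

For a unit vector $w$ and an orthogonal $W$, define
$$\nu(w)=\frac{E\rho(w^\top S)-\Delta}{J},\qquad N(W)=\sum_{j=1}^p\nu(w_j).$$
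Then
$$E_PT_W=p\Delta+JN(W).\tag{1}$$
Let $d(W)$ be the Frobenius distance from $W$ to the signed permutation matrices.

**Proposition 1.** *We have*
$$c(1-\|w\|_\infty^2)\le\nu(w)\le C(1-\|w\|_\infty^2),\qquad 1-C\|w\|_\infty\le\nu(w)\le1,$$
*and $c\,d(W)^2\le N(W)\le C\,d(W)^2$. Along any sequence of unit vectors, $\nu(w)\to1$ if and only if $\|w\|_\infty\to0$.*

A recovered source thus contributes $0$ to $N(W)$, and an output in which no source is visible contributes nearly $1$. We call $N(W)$ the number of lost sources. When $f=g$, the quantity $JN(W)$ is the KL-divergence between the true and fitted laws.

The *maximum bias* $B_{\mathcal C}(\epsilon)$ is the supremum of $N(\widehat W)$ over $Q\in\mathcal Q_\epsilon$ and all estimates $\widehat W$. We set it equal to $p$ if some $Q$ admits no estimate. For $\gamma$-ICA we write $B_\gamma(\epsilon)$.

## 3 The $\gamma$-ICA procedure under contamination

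### 3.1 Maximum bias of $\gamma$-ICA

For $t>0$ define
$$h(t,\ell)=e^{-t\Delta}(1-e^{-tJ\ell}),\qquad \ell_\epsilon(t)=\max\{\ell\in[0,1]:h(t,\ell)\le\bar\epsilon\}.$$

**Theorem 1.** *Assume (A) or (B). As $p\to\infty$,*
$$\sup_{\gamma>0}\Big|\frac{B_\gamma(\epsilon)}p-\ell_\epsilon(\gamma p)\Big|\to0 .$$

The function $\ell_\epsilon$ is continuous and equals $1$ for all small and all large $t$. Unless $\gamma$ has order $1/p$, almost all sources can therefore be lost, however small $\epsilon$ is. This applies to every fixed $\gamma$.

The formula has a simple reading. With $\gamma=t/p$, a clean observation contributes about $e^{-t\Delta}$ to the objective at the truth. Losing $\ell p$ sources lowers this contribution by $h(t,\ell)$. Meanwhile, the contribution of an outlier can rise from nearly $0$ to nearly $1$.

### 3.2 Selection of $\gamma$

A data-driven choice of $\gamma$, such as cross-validation, might seem to escape a contamination designed for one value. The next theorem rules this out. Put
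$$h^*(y)=y(1+y)^{-1-1/y},\qquad y>0.$$
Differentiation gives $\max_th(t,\ell)=h^*(\kappa\ell)$, and $h^*$ increases from $0$ to $1$. Hence
$$\ell^*_\epsilon:=\min_t\ell_\epsilon(t)=\min\{1,\ (h^*)^{-1}(\bar\epsilon)/\kappa\}.$$

**Theorem 2.** *Assume (A) or (B). There are $Q_p\in\mathcal Q_\epsilon$ under which*
$$\frac1p\inf\{N(\widehat W):\ \widehat W\text{ maximizes }\mathcal L_\gamma\text{ for some }\gamma>0\}\to\ell^*_\epsilon .$$
*The limit equals $1$ exactly when*
$$\epsilon\ge\epsilon^*:=\frac{h^*(\kappa)}{1+h^*(\kappa)} .$$
*Moreover, $\epsilon^*<0.082$ under (A) and $\epsilon^*<0.157$ under (B).*

Thus $\epsilon^*$ is the limiting breakdown point of optimally tuned $\gamma$-ICA. As $\epsilon\to0$, we have $\ell^*_\epsilon\sim e\epsilon/\kappa$, and the optimal value of $\gamma p$ tends to $1/\Delta$.

Almost all the outliers in $Q_p$ lie far in the tail of $f_Z(\cdot\,;I_p)$. Super robustness does not protect against them, because they have high likelihood under a false matrix.

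### 3.3 Prewhitening

For homogeneous $\rho$, breakdown persists when the whitening is computed from the contaminated law.

**Corollary 3.** *Assume (B), or (A) with $\rho(s)=|s|$. Let $\epsilon>\epsilon^*$, and let $p$ run through the powers of two. Then $Q_p$ can be chosen so that the limit in Theorem 2 remains $1$ after whitening by any affine equivariant location and positive definite scatter functionals defined at $Q_p$.*

## 4 The most robust $U$-divergence

### 4.1 Minimax bias

The weakness of $\gamma$-ICA is that an outlier can earn far more than a typical observation. This suggests saturating the power function. Let
$$b=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big),\qquad u_p=p\Delta+b\sigma\sqrt p,\qquad \lambda=f(0)^pe^{-u_p}.$$
For any fixed $\gamma>0$, take the pair
$$\xi(x)=\frac{x^\gamma}{x^\gamma+\lambda^\gamma},\qquad U(y)=\lambda\int_0^y\Big(\frac s{1-s}\Big)^{1/\gamma}ds\quad(0\le y<1).\tag{2}$$
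This $U$ is strictly convex and satisfies $0\le U(\xi(x))\le x$, so it defines a $U$-divergence.

We also consider *median-ICA*, which minimizes the lower median of $T_W$ under $Q$. That median is lower semicontinuous in $W$, so minimizers exist.

**Theorem 4.** *Assume (A) or (B). Every sequence of likelihood criteria satisfies*
$$\liminf_{p\to\infty}\frac{B_{\mathcal C_p}(\epsilon)}{\sqrt p}\ge\frac{2b\sigma}J .$$
*For $U$-ICA with (2), and for median-ICA, the ratio converges to $2b\sigma/J$.*

Both methods lose a vanishing proportion of the sources for every $\epsilon<1/2$. Median-ICA has no tuning parameter and attains the bound at all these levels at once. Its guarantee also holds for samples of polynomial size.

**Corollary 5.** *Assume (A) or (B). Take $n$ independent observations from $P$, where $n/(p^2\log p)\to\infty$. Add arbitrary points, possibly depending on these observations, that make up at most a fraction $\epsilon$ of the total. Then sample median-ICA satisfies $N(\widehat W)\le\{2b\sigma/J+o_P(1)\}\sqrt p$.*

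### 4.2 Likelihood criteria versus pairwise comparison

The remaining factor $\sqrt p$ comes from scoring each $W$ separately. Dimension-free guarantees for robust ICA are known from moment methods (Kothari and Steurer, 2017). For comparison in our loss, we record a consequence of the min-max median idea of Lecué and Lerasle (2020).

**Proposition 2.** *Assume (B), or (A) with $\rho'$ Lipschitz. If $Q\in\mathcal Q_\epsilon$ and $\widehat W$ minimizes $\sup_{W'}{\rm med}_Q(T_W-T_{W'})$, then $N(\widehat W)\le C/(1-2\epsilon)$.*

## 5 Numerical examples

We evaluate the limits for three models.

1. For $f=g=\frac12{\rm sech}(\pi s/2)$, we have $\Delta=\log2$, $\sigma^2=\pi^2/12$ and $J\approx0.0568$.
2. For Laplace sources with $\rho(s)=|s|$, we have $\Delta=\sigma=1/\sqrt2$ and $J=\sqrt{2/\pi}-1/\sqrt2$.
3. For uniform sources with $\rho(s)=s^4$, we have $\Delta=9/5$, $\sigma=12/5$ and $J=6/5$.

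| Model | $\kappa$ | $\epsilon^*$ | Loss at $\epsilon=1\%$, best $\gamma$ | Loss at $\epsilon=1\%$, best $U$ |
|---|---|---|---|---|
| Hyperbolic secant | 0.082 | 2.8% | $0.34\,p$ | $0.40\sqrt p$ |
| Laplace | 0.128 | 4.3% | $0.22\,p$ | $0.20\sqrt p$ |
| Uniform | 0.667 | 15.7% | $0.042\,p$ | $0.051\sqrt p$ |

The entries are rounded values of the asymptotic formulas.

## 6 Conclusions

For the models studied here, the $\gamma$-divergence is far from the most robust member of the $U$-family. Its worst-case loss is linear in $p$ under every tuning, while saturation attains the optimal order $\sqrt p$ with the optimal constant.

Some questions remain. Our upper bounds assume exact whitening and global optimization, and we give no efficient algorithm. The lower bounds do not cover a local search started near the truth, or a separate rule that discards observations by their length. Sources with polynomial tails would need a different variance estimate.

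## Appendix

Under (A), let $L=\lim_{r\to\infty}\rho(r)/r$ be the Lipschitz constant of $\rho$. Convexity of $\rho$ and concavity of $\psi$ give
$$\rho(s)\ge\rho(1)\min(s^2,|s|),\qquad \rho(s)\ge\rho(1)(|s|-1),\qquad T_W(z)\ge\rho(\|z\|_2).\tag{3}$$

### A.1 Proof of Proposition 1

Under (B), $\nu(w)=1-\|w\|_4^4$. The claims on $\nu$ follow from $\|w\|_\infty^4\le\|w\|_4^4\le\|w\|_\infty^2$.

Under (A), the function $\Lambda(x)=E\rho(\sqrt x\,G)$ is increasing and strictly concave, with $0\le\Lambda(x)\le L\sqrt x$. Since $E\tau_1=1$, we get $J=\Lambda(1)-E\Lambda(\tau_1)>0$. Moreover,
$$J\nu(w)=K(w_1^2,\dots,w_p^2),\qquad K(x)=E\Lambda\Big(\sum_ix_i\tau_i\Big)-\Delta,$$
where $w_i$ here denotes an entry of $w$. The function $K$ is symmetric and concave on the simplex, and vanishes at the vertices.

Put $s=1-\|w\|_\infty^2$ and $s'=\min(s,1/2)$. The vector $(w_i^2)$ is majorized by $(1-s',s',0,\dots)$. Hence
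$$J\nu(w)\ge K(1-s',s',0,\dots)\ge2s'K(\tfrac12,\tfrac12,0,\dots)\ge cs .$$
Jensen's inequality, conditional on the $\tau_i$ with the largest weight, gives
$$J\nu(w)\le E\Lambda((1-s)\tau_1+s)-\Delta .$$
The right side is continuous in $s$, is at most $J$, and is less than $J$ when $s<1$. It is also at most $sE\{\Lambda(\tau_1)/\tau_1\}\le sL\,E\tau_1^{-1/2}$. This expectation is finite because $g$ is bounded. Finally,
$$J\{1-\nu(w)\}\le L\,E\Big|\sum_iw_i^2\tau_i-1\Big|\le L\sqrt{{\rm var}\,\tau_1}\,\|w\|_\infty .$$
These bounds prove the claims on $\nu$.

The columns of $W$ with $\|w_j\|_\infty^2>1/2$ have their largest entries in distinct rows. Completing these positions to a signed permutation gives $d(W)^2\le8\sum_j(1-\|w_j\|_\infty^2)$. Conversely, $1-\|w\|_\infty^2\le\|w\pm e_i\|_2^2$ for every $i$. This proves the bounds on $N$. ∎

We need one further estimate under (A). For unit vectors $v,w$,
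$$\nu(w)\ge(v^\top w)^2-C\|v\|_\infty^{1/2}.\tag{4}$$
To prove it, let $\zeta=\|v\|_\infty$, and obtain $w'$ from $w$ by zeroing the entries whose square exceeds $\zeta$. There are at most $1/\zeta$ such entries, so $|v^\top w|\le\sqrt\zeta+\|w'\|_2$. Thus $x=\|w'\|_2^2\ge(v^\top w)^2-2\sqrt\zeta$. If $x=0$, then (4) is immediate. Otherwise, concavity and nonnegativity of $K$ give $\nu(w)\ge x\,\nu(w'/\sqrt x)\ge x-C\sqrt\zeta$.

### A.2 The clean likelihood

**Lemma 1.** *Under $P$ the following hold.*

*(a) ${\rm var}\,T_W\le Cp$ for all $W$.*

*(b) If $k_p=o(p)$, then uniformly in $u$ and in $W$ with $N(W)\le k_p$,*
$$P(T_W\le u)=\Phi\Big(\frac{u-p\Delta-JN(W)}{\sigma\sqrt p}\Big)+o(1).$$

*(c) Under the assumptions of Proposition 2, ${\rm var}(T_W-T_I)\le CN(W)$.*

*(d) There is a constant $C_0$ with $P(T_W\le u)\le(C_0u/p)^{p/4}$ for all $W$ and $0<u\le p$.*

*Proof.* A log-concave law on $\mathbb R$ with unit variance has Poincaré constant at most $12$ (Bobkov, 1999). By tensorization, ${\rm var}\,\varphi(S)\le12E\|\nabla\varphi(S)\|_2^2$ for locally Lipschitz $\varphi$. We have $\nabla T_W=W\rho'(W^\top S)$, with $\rho'$ applied entrywise. Under (A), $\rho'$ is bounded. Under (B), we use $E(v^\top S)^6\le C\|v\|_2^6$. This gives (a).

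Signed permutations of the columns do not change $T_W$, so we may assume $\|W-I_p\|_F^2\le CN(W)$. Write
$$\nabla(T_W-T_I)=(W-I_p)\rho'(S)+W\{\rho'(W^\top S)-\rho'(S)\}.$$
The entries of $\rho'(S)$ are independent and centered. Therefore
$${\rm var}(T_W-T_I)\le C\|W-I_p\|_F^2+C\sum_j\omega(\|w_j-e_j\|_2),$$
where $\omega(x)$ is the supremum of $E\{\rho'(w^\top S)-\rho'(S_1)\}^2$ over all $p$ and all unit $w$ with $\|w-e_1\|_2\le x$.

In the setting of (c), the Lipschitz property or Hölder's inequality gives $\omega(x)\le Cx^2$. This proves (c). In general under (A), $\omega$ is bounded and $\omega(0+)=0$, since $\rho'$ is bounded and continuous away from zero. For every $x>0$, the last sum is at most $p\,\omega(x)+CN(W)/x^2$. It is thus $o(p)$ when $N(W)\le k_p$. Now (b) follows from (1) and the central limit theorem for $T_I$.

For $s\ge1$, both conditions give $\int e^{-s\rho}\le Cs^{-1/4}$. By an orthogonal change of variables,
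$$P(T_W\le u)\le e^{su}E_Pe^{-sT_W}\le e^{su}\Big(\|g\|_\infty\int e^{-s\rho}\Big)^p .$$
Taking $s=p/u$ proves (d). ∎

### A.3 The contaminating distribution

Let $k=k_p\le p$ tend to infinity. Let $M\in\mathcal{SO}_k$ have entries bounded in absolute value by $\sqrt{2/k}$. An example is the Hartley matrix $M_{ij}=k^{-1/2}\{\cos(2\pi ij/k)+\sin(2\pi ij/k)\}$, with one column negated if necessary. Put $W_*={\rm diag}(M,I_{p-k})$ and $T_*=T_{W_*}$. Proposition 1 gives
$$k-C\sqrt k\le N(W_*)\le k.\tag{5}$$
For a competitor $W$ and any law $H$, write
$$D_H(u)=H(T_*\le u)-H(T_W\le u).$$

**Lemma 2.** *Fix $\delta\in(0,1)$. For every sufficiently small $\theta>0$ and all large $p$, there is $Q=(1-\epsilon)P+\epsilon H$ such that every $W$ with $N(W)\le(1-\delta)k$ satisfies*

*(i) $D_H(u)\ge1-2\theta$ for $\theta p\le u\le p/\theta$;*

*(ii) $D_Q(u)>0$ for all other $u>0$.*

*Proof.* Constants in this proof may depend on $\delta$. For a large integer $m$, put $\phi=2(1-\delta/4)^m$. We will construct, for all large $p$, laws $H_1,H_2$ with the following properties for all the stated $W$:
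$$T_*\le\theta p\ \text{ and }\ T_W\ge c_1\theta p/m\quad H_1\text{-a.s.},\qquad H_1(T_W\le p/\theta)\le\phi,\tag{6}$$
$$D_{H_2}(u)\ge c_2\min\{(u/p)^4,\ p/u\}\qquad(u>0).\tag{7}$$
The constants $c_1,c_2>0$ do not depend on $m$ or $\theta$.

*Step 1: (6) and (7) suffice.* Take $H=(1-\theta)H_1+\theta H_2$. Since $\phi$ decays exponentially in $m$, we can fix $m$ with
$$\phi\le\min\{\theta,\ \tfrac12\theta c_2(c_1\theta/m)^4\}.$$
Then (i) is immediate. By (6), $D_{H_1}(u)\ge0$ except possibly when $c_1\theta p/m\le u<\theta p$, and there it is at least $-\phi$. Consequently
$$D_H(u)\ge\tfrac12\theta c_2\min\{(u/p)^4,\ p/u\}\qquad(u>0).\tag{8}$$
Take $\theta$ so small that $C_0\theta\le1/16$ and $1/\theta\ge2(\Delta+J)$. For $u<\theta p$ and $p\ge16$, Lemma 1(d) gives
$$-D_P(u)\le P(T_W\le u)\le2^{16-p}(C_0u/p)^4 .$$
For $u>p/\theta$, Chebyshev's inequality gives $-D_P(u)\le P(T_*>u)\le Cp/u^2$. Both bounds are uniformly of smaller order than (8). This proves (ii).

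*Step 2: a random sparse vector.* Let $y=\sum_{l=1}^mX_le_{j_l}$, where the $j_l$ are uniform on $\{1,\dots,k\}$, the $X_l$ are uniform on $[1,2]$, and all are independent. Then $\|y\|_2\ge1$ and $\|y\|_1\le2m$.

Suppose that at least $\delta k/4$ of the first $k$ columns of a matrix $V$ have length at least $\alpha>0$ in some norm. Then, for any fixed vector $v$,
$$\Pr(\|v+Vy\|<\phi\alpha/4)\le\phi.\tag{9}$$
Indeed, with probability at least $1-\phi/2$ some $j_l$ selects such a column. Condition on all indices and on the other coefficients. By the triangle inequality, the values of $X_l$ for which the event occurs form a set of diameter at most $\phi/2$.

*Step 3: construction under (A).* Let $V=W^\top W_*$. Fix $\eta\in(0,1/2)$, to be chosen independently of $p$. For each $i$, let $\mathcal J_i=\{j\le k:|V_{ij}|>\eta\}$. Each of these sets has at most $\eta^{-2}$ elements, and at most $k\eta^{-2}$ of them are nonempty.

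For nonempty $\mathcal J_i$, apply (4) to $w_i$ and its normalized projection $v$ on ${\rm span}\{W_*e_j:j\in\mathcal J_i\}$. Since $\|v\|_\infty\le\eta^{-1}\sqrt{2/k}$, summing over $i$ gives
$$(1-\delta)k\ge N(W)\ge\sum_{j\le k}\sum_iV_{ij}^2\,1\{|V_{ij}|>\eta\}-C\eta^{-5/2}k^{3/4}.$$
For large $p$ the error term is at most $\delta k/2$. The columns of $V$ are unit vectors, so at least $\delta k/4$ indices $j\le k$ satisfy $\sum_iV_{ij}^2\,1\{|V_{ij}|\le\eta\}\ge\delta/4$. For these indices,
$$\|Ve_j\|_1\ge\frac\delta{4\eta},\qquad \|Ve_j\|_\infty\le a:=\sqrt{1-\delta/4}.\tag{10}$$

Let $H_1$ be the law of $RW_*y$, where $R=\theta p/(2Lm)$. Then $T_*\le LR\|y\|_1\le\theta p$. By (3), $T_W\ge\rho(1)R$ once $R\ge1$. By (3), (9) and (10), with probability at least $1-\phi$,
$$T_W\ge\rho(1)\Big(\frac{R\phi\delta}{16\eta}-p\Big).$$
This exceeds $p/\theta$ for a small enough $\eta$ independent of $p$. Hence (6) holds.

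Let $r$ be independent of the variables in Step 2, with distribution function $F(x)=x/(p+x)$ on $(0,\infty)$. Let $H_2$ be the law of $rW_*e_{j_1}$. By (3), $T_*=\rho(r)\le T_W$ always. Since $\psi(x)/x$ decreases, an index satisfying (10) gives
$$T_W=\sum_i\psi(r^2V_{ij_1}^2)\ge\chi(r):=\rho(ar)/a^2 .$$
We have $\chi(r)-\rho(r)\ge c\min(r,r^4)$. For bounded $r$, this follows from
$$\psi(a^2x)-a^2\psi(x)\ge\tfrac12a^2(1-a^2)x^2\inf_{(0,x]}|\psi''|.$$
For large $r$, it follows from $\{\chi(r)-\rho(r)\}/r\to L(1/a-1)>0$.

Let $r_u>0$ solve $\rho(r_u)=u$, so that $u/L\le r_u\le1+u/\rho(1)$. The function $\chi$ is Lipschitz and vanishes at zero. Hence $\rho(r)\le u<\chi(r)$ on a subinterval of $(0,r_u]$ of length at least $c\min(u,u^4)$. The density of $r$ there is at least $cp/(p+u)^2$. Therefore
$$D_{H_2}(u)\ge\frac{c\,p\min(u,u^4)}{(p+u)^2},$$
which implies (7).

*Step 4: construction under (B).* Here $N(W)=\sum_{j\le p}(1-\|W^\top e_j\|_4^4)$, and every term is nonnegative. So at least $\delta k/2$ indices $j\le k$ have $\|W^\top e_j\|_4^4\ge\delta/2$. Put
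$$z_0=p^{-1/4}W_*1_p+\frac{k^{1/4}}{4m}\,y .$$
Since $\|W_*^\top e_j\|_4\le(2/k)^{1/4}$ for $j\le k$, we have $T_*(z_0)\le16$. Since $\|z_0\|_2\ge p^{1/4}/2$, we have $T_W(z_0)\ge\|z_0\|_2^4/p\ge1/16$. By (9) with $V=W^\top$, with probability at least $1-\phi$,
$$T_W(z_0)\ge\frac{\delta k}2\Big(\frac\phi{16m}\Big)^4,$$
and the right side tends to infinity. Thus the law $H_1$ of $(\theta p/16)^{1/4}z_0$ satisfies (6).

Let $H_2$ be the law of $r^{1/4}z_0$, with $r$ as in Step 3. For large $p$,
$$D_{H_2}(u)\ge(1-\phi)\{F(u/16)-F(u/32)\}-\phi\{F(16u)-F(u/16)\}.$$
Each difference in braces lies between two positive absolute multiples of $\min(u/p,p/u)$. Hence (7) holds once $m$ is large. ∎

### A.4 Proofs of Theorems 1 and 2

*Upper bound.* Let $t=\gamma p$. Since $0\le e^{-\gamma T_W}\le1$, comparison of a maximizer with $I_p$ gives
$$E_Pe^{-\gamma T_I}-E_Pe^{-\gamma T_{\widehat W}}\le\bar\epsilon .$$
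By Lemma 1(a), $|E_Pe^{-\gamma T_W}-e^{-\gamma E_PT_W}|\le C\gamma\sqrt p$. With (1), we obtain
$$h(t,N(\widehat W)/p)\le\bar\epsilon+Ct/\sqrt p.\tag{11}$$

*Lower bound.* Fix $\ell\in(0,1]$ and $\delta\in(0,1)$, and let $k=\lfloor\ell p\rfloor$. We claim that, for large $p$, a single $Q\in\mathcal Q_\epsilon$ satisfies the following for all $\gamma>0$:
$$h(\gamma p,\ell)\le\bar\epsilon-\delta\quad\Longrightarrow\quad\text{every maximizer of }\mathcal L_\gamma\text{ has }N(\widehat W)>(1-\delta)k.\tag{12}$$
Take $Q$ from Lemma 2, with $\theta\le\min(\Delta/4,1/2)$, and let $N(W)\le(1-\delta)k$. For large $p$, Chebyshev's inequality gives
$$-D_P(u)\le\theta+1\{\Delta-\theta\le u/p\le\Delta+J\ell+\theta\}.$$
Now $\mathcal L_\gamma(W_*)-\mathcal L_\gamma(W)=\int_0^\infty D_Q(u)\gamma e^{-\gamma u}du$. The integrand is positive outside $[\theta p,p/\theta]$. Integrating over that interval and using Lemma 2(i), we get
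$$\frac{\mathcal L_\gamma(W_*)-\mathcal L_\gamma(W)}{e^{-t\theta}-e^{-t/\theta}}\ge\epsilon-2\theta-\frac{(1-\epsilon)\,q}{1-e^{-t(1/\theta-\theta)}},\qquad q=e^{-t(\Delta-2\theta)}-e^{-t(\Delta+J\ell)}.$$
We have $q\le h(t,\ell)+2t\theta e^{-t\Delta/2}$ and $q\le t(J+2\theta)$. Also, $1/(1-e^{-x})\le1+1/x$ for $x>0$. The right side is therefore at least
$$\epsilon-(1-\epsilon)h(t,\ell)-C\theta,$$
with $C$ independent of $t$ and $\theta$. Choosing $C\theta<(1-\epsilon)\delta$ proves (12).

*Theorem 1.* Extend $\ell_\epsilon$ continuously to $[0,\infty]$, and set $h=0$ at $t=0,\infty$. By compactness, it suffices to treat sequences with $p\gamma_p\to t\in[0,\infty]$. The bound $\limsup B_{\gamma_p}/p\le\ell_\epsilon(t)$ follows from (11) when $0<t<\infty$, and from $N\le p$ otherwise. If $0<\ell<\ell_\epsilon(t)$, then $h(t,\ell)<\bar\epsilon$, so (12) applies for all small $\delta$ and large $p$. Let $\delta\downarrow0$ and $\ell\uparrow\ell_\epsilon(t)$. ∎

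*Theorem 2.* If $0<\ell<\ell^*_\epsilon$, then $\max_th(t,\ell)<\bar\epsilon$. So, for small $\delta$, (12) applies to all $\gamma$ at once. A diagonal choice with $\delta\downarrow0$ and $\ell\uparrow\ell^*_\epsilon$ gives $Q_p$ and the lower limit. Theorem 1 gives the upper limit. The formula for $\epsilon^*$ solves $\bar\epsilon=h^*(\kappa)$.

It remains to bound $\kappa$. Under (A), $|S_1|$ has a log-concave density on the half-line. Its failure rate is therefore increasing, which implies $ES_1^2\le2(E|S_1|)^2$. Hence $x=(E\sqrt{\tau_1})^2$ lies in $[\pi/4,1]$. Since $s\mapsto\Lambda(s^2)$ is convex and $\Lambda$ is concave,
$$\Delta\ge\Lambda(x)\ge x\Lambda(1).$$
Thus $\kappa\le4/\pi-1$. Under (B), $S_1$ is symmetric and unimodal, so it is a scale mixture of centered uniforms. This gives $ES_1^4\ge9/5$ and $\kappa\le2/3$. Substitution yields the stated bounds. ∎

### A.5 Proof of Corollary 3

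Since $\epsilon>\epsilon^*$, we may use (12) with $\ell=1$. Index the coordinates by $x\in\mathbb F_2^{\log_2p}$. Take $W_*$ to be the Hadamard matrix $p^{-1/2}((-1)^{x\cdot x'})$, with one column negated if necessary.

Let $\mathcal G$ be the finite group generated by the maps $e_x\mapsto e_{x+v}$ and $e_x\mapsto(-1)^{v\cdot x}e_x$. Conjugation by the Hadamard matrix exchanges these two kinds of generator. Thus every $O\in\mathcal G$ preserves $P$ and $T_*$. Also, $T_W(Oz)=T_{O^\top W}(z)$ and $N(O^\top W)=N(W)$. The conclusions of Lemma 2, and hence (12), therefore survive averaging $H$ over $\mathcal G$.

The group contains $-I_p$. A matrix commuting with all the sign changes is diagonal, and it is scalar if it also commutes with the shifts. At a $\mathcal G$-invariant law, equivariance thus forces the location to be $0$ and the scatter to be a multiple of $I_p$. Whitening only rescales the data. For homogeneous $\rho$ this amounts to changing $\gamma$, and (12) covers every $\gamma$. ∎

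### A.6 Proofs of Theorem 4 and Corollary 5

The definition of $b$ gives $2\Phi(b)-1=\bar\epsilon$ and $(1-\epsilon)\Phi(-b)+\epsilon=1/2$.

*Lower bound.* Fix $\delta\in(0,1)$ and take $k=\lfloor2(1-\delta)b\sigma\sqrt p/J\rfloor$. By Lemma 1(b), uniformly in $u$ and in $W$ with $N(W)\le(1-\delta)k$,
$$-D_P(u)\le\sup_x\{\Phi(x)-\Phi(x-2(1-\delta)b)\}+o(1)=2\Phi((1-\delta)b)-1+o(1).$$
The limit is less than $\bar\epsilon$. With $\theta$ small, Lemma 2 therefore gives $D_Q(u)>0$ for every $u>0$.

So, under $Q$, the variable $T_*$ is stochastically smaller than $T_W$ for all these $W$. If one of them minimizes $\mathcal C_p$, then so does $W_*$. By (5), in every case $B_{\mathcal C_p}(\epsilon)\ge(1-\delta)k$ for large $p$. Let $\delta\downarrow0$.

*Attainment.* Let $Q_p\in\mathcal Q_\epsilon$ be arbitrary. We first show that both estimators satisfy, for every $s>0$,
$$Q_p(T_{\widehat W}\le u_p+s\sqrt p)\ge\tfrac12-o(1).\tag{13}$$
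For median-ICA, this holds because $(1-\epsilon)P(T_I\le u_p+s\sqrt p)\to(1-\epsilon)\Phi(b+s/\sigma)>1/2$.

For (2), the objective is $E_{Q_p}\{1+e^{\gamma(T_W-u_p)}\}^{-1}$. At $I_p$ it is at least $(1-\epsilon)\Phi(b)-o(1)=1/2-o(1)$. At $\widehat W$ it is at most the left side of (13) plus $e^{-\gamma s\sqrt p}$. This proves (13).

Removing the contamination from (13) gives
$$P(T_{\widehat W}\le u_p+s\sqrt p)\ge\Phi(-b)-o(1).$$
By (1) and Lemma 1(a), $N(\widehat W)=O(\sqrt p)$. Lemma 1(b) then gives
$$\limsup\frac{JN(\widehat W)}{\sigma\sqrt p}\le2b+\frac s\sigma .$$
Let $s\downarrow0$. ∎

*Corollary 5.* The set $\{\|z\|_2^2\le2p\}$ has $P$-probability $1-o(1)$. On it, $|T_W-T_{W'}|\le Cp^2\|W-W'\|_{\rm op}$. Take a $p^{-2}$-net of $\mathcal{SO}_p$ in the operator norm, with at most $(3p^2)^{p^2}$ points.

Let $P_n$ be the empirical law of the clean observations. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $T_W$ at each net point, and take a union bound. Uniformly in $W$ and $u$, this gives
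$$P(T_W\le u-C)-o_P(1)\le P_n(T_W\le u)\le P(T_W\le u+C)+o_P(1).$$
The full empirical law has the form $(1-\epsilon)P_n+\epsilon H$. Bounded shifts of $u$ are negligible on the scale $\sqrt p$, so the attainment argument applies. ∎

### A.7 Proof of Proposition 2

Let $\alpha^2=C/(1-2\epsilon)$, with $C$ large. By (1), Lemma 1(c) and Chebyshev's inequality, the event
$$|T_W-T_I-JN(W)|\le\alpha\sqrt{N(W)}$$
has $P$-probability greater than $1/\{2(1-\epsilon)\}$. Its $Q$-probability therefore exceeds $1/2$, so every median of $T_W-T_I$ obeys the same bound. It follows that
$$JN(\widehat W)-\alpha\sqrt{N(\widehat W)}\le{\rm med}_Q(T_{\widehat W}-T_I)\le\sup_{W'}{\rm med}_Q(T_I-T_{W'})\le\frac{\alpha^2}{4J}.$$
Hence $N(\widehat W)\le2\alpha^2/J^2$. ∎
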